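\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\mathrm{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{assumption}{Assumption}

\title{On the Persistence of the Prior in Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Liu and Li showed that Thompson Sampling over two models has worst-case regret of order $\sqrt{T/p}$ when the true model has small prior mass $p$, and asked for problem-dependent counterparts. On a fixed problem, one might hope that a poor prior costs only an additive constant, as it does in the known high-probability bound. We prove that the prior enters the leading term of the expected regret, and we determine by how much. For any number of actions, we find the exact worst-case coefficient of $\log T$ over all priors that give mass $p$ to a given problem. For two Bernoulli actions it is \emph{exactly $1/p$ times the Lai--Robbins constant}. For two actions and finitely many models with bounded likelihood ratios, we find the coefficient under every prior. Continuous priors are affected too: conditioning a standard Gaussian prior on a \emph{correct} lower bound for the gap can make the regret grow as $\log^2T$. The proofs use a reciprocity identity, which turns rare events under the true model into typical events under a false one.
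\end{abstract}

\section{Introduction}

Thompson Sampling (TS)~\cite{Tho33} lets its user express knowledge about a bandit problem through a prior. Liu and Li~\cite{LL16} measured the cost of a poor prior on hard problems whose gap shrinks with the horizon. The last question in their paper asks for bounds on a fixed problem, where regret is logarithmic. In Bayesian estimation the data soon overwhelm a prior, so it is tempting to expect that such bounds would depend on the prior much more mildly. This paper determines how far that improvement can go. We begin with the setting and then review earlier work.

\subsection{Thompson Sampling over a Set of Models}

We use the setting of~\cite{LL16}. There are $K\ge2$ actions and a countable set $\Theta$ of models. Under model $\theta$, the $n$-th pull of action $i$ returns $X_{i,n}\in[0,1]$. These rewards are independent, with law $\nu_i(\theta)$, mean $\mu_i(\theta)$, and density $\ell_i(\theta)$ with respect to a common measure. Fix an optimal action $a(\theta)$ for each model, and let $\mu^*(\theta)=\mu_{a(\theta)}(\theta)$ and $\Delta_i(\theta)=\mu^*(\theta)-\mu_i(\theta)$.

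TS starts from a prior $p_1$ whose support is $\Theta$. In round $t$ it computes the posterior $p_t$ given the history $\mathcal H_t$ of earlier actions and rewards, samples $\tilde\theta_t\sim p_t$, and plays $I_t=a(\tilde\theta_t)$. Let $n_i(t)$ be the number of pulls of action $i$ before round $t$, and let $N_S(T)=\sum_{t\le T}\ind{\tilde\theta_t\in S}$ for $S\subseteq\Theta$. We write $\P^\theta$ and $\E^\theta$ when $\theta$ is the true model. The frequentist regret of TS is
\[
\reg_T(\theta)=\E^\theta\sum_{t=1}^T\Delta_{I_t}(\theta)=\sum_{\eta\in\Theta}\Delta_{a(\eta)}(\theta)\,\E^\theta N_\eta(T).
\]
The Kullback--Leibler divergence is denoted by $\KL$, and by $\kl(x,y)$ for Bernoulli laws with means $x$ and $y$.

\subsection{Related Work}

For two actions and two models with bounded likelihood ratios, Liu and Li~\cite{LL16} proved that the worst-case regret has order $\sqrt{T/p}$ for small $p=p_1(\theta)$, and order $\sqrt{(1-p)T}$ for $p$ near one. Zhang~\cite{Zha22} gave an example with $N$ equally likely models in which regret is linear for about $N$ rounds. Simchowitz et al.~\cite{Sim21} bounded the effect of a wrong prior on the Bayes reward in terms of total variation. These results do not identify a coefficient of $\log T$.

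The best coefficient available to any uniformly good strategy is classical~\cite{LR85,ATA89,GL97}. With standard independent priors, TS attains it for Bernoulli rewards and other one-parameter families~\cite{KKM12,AG13,KKM13}. For arbitrary priors on finitely many models, Gopalan, Mannor and Mansour~\cite{GMM14} bounded the number of suboptimal pulls, with any fixed confidence, by $B+C\log T$. The prior enters $B$ but not $C$.

The closest earlier result is due to Honda and Takemura~\cite{HT14}, for Gaussian rewards of unknown variance and improper priors $\sigma^{-1-2\alpha}$. They showed that TS is asymptotically optimal for $\alpha<0$, can be suboptimal for $\alpha=0$, and can have polynomial regret for $\alpha>0$. They attribute the failure to rare runs in which the best action is underestimated. Fan and Glynn~\cite{FG21} analyzed such runs by a change of measure, and proved that asymptotically optimal strategies have Cauchy-like regret tails. Han~\cite{Han26} showed that typical and expected pull counts can differ for generalized versions of TS. The same kind of rare run is responsible for our bounds. To our knowledge, its exact contribution to the expected regret, as a function of the prior, has not been determined before.

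Our main tool is the exchangeability of the true and the sampled model, which is standard in the study of Bayes regret~\cite{RV14}. Guha and Munagala~\cite{GM14} for two arms, and Sellke and Valiant~\cite{SV26} for any number of independent arms, showed that TS makes at most twice the Bayes-optimal number of mistakes. The latter proof splits pairs of models according to which has the better optimal arm. We use a similar split, one true model at a time.

\section{Main Results}

Fix a problem $\nu=(\nu_1,\dots,\nu_K)$ with means $\mu_1>\mu_2\ge\dots\ge\mu_K$ and gaps $\Delta_i=\mu_1-\mu_i$. Call it \emph{nondegenerate} if $\nu_1([0,\mu_2))>0$, so that the best action can look worse than the second. With $Q$ ranging over laws on $[0,1]$, put
\begin{align*}
D_1&=\inf\{\KL(Q,\nu_1):\mean(Q)<\mu_2\},\\
D_i&=\inf\{\KL(\nu_i,Q):\mean(Q)>\mu_1\}\qquad(i\ge2).
\end{align*}
For a nondegenerate problem these numbers are positive and finite. Define
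\[
\Gamma(\nu,p)=\sum_{i=2}^K\frac{\Delta_i}{D_i}+\frac{1-p}{p}\cdot\frac{\Delta_2}{D_1}.
\]
The sum is the usual optimal coefficient for bounded rewards~\cite{HT10}. Our first two theorems show that the last term is the exact worst-case price of the prior. They need no smoothness assumption.

\begin{theorem}\label{thm:ub}
Let the reward laws of $\theta\in\Theta$ form a nondegenerate problem $\nu$, and let $p=p_1(\theta)$. Then
\[
\reg_T(\theta)\le\big(\Gamma(\nu,p)+o(1)\big)\log T,
\]
where the $o(1)$ term depends only on $\nu$, $p$ and $T$.
\end{theorem}

\begin{theorem}\label{thm:lb}
Let $\nu$ be nondegenerate, $p\in(0,1)$ and $\epsilon>0$. There are $K+1$ models, among them a model $\theta$ with reward laws $\nu$, and a prior with $p_1(\theta)=p$, such that
\[
\liminf_{T\to\infty}\frac{\reg_T(\theta)}{\log T}\ge\Gamma(\nu,p)-\epsilon .
\]
If $\nu$ is Bernoulli, all the models can be taken Bernoulli.
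\end{theorem}

\begin{remark}
For two Bernoulli actions with $0<\mu_2<\mu_1<1$, we have $D_1=D_2=\kl(\mu_2,\mu_1)$. Therefore
\[
\Gamma(\nu,p)=\frac1p\cdot\frac{\mu_1-\mu_2}{\kl(\mu_2,\mu_1)},
\]
which is $1/p$ times the Lai--Robbins constant. Neither the models nor the prior in Theorem~\ref{thm:lb} depend on $T$.
\end{remark}

The price is already paid with two models, and it can be bounded from below at every horizon. No fixed amount of free data reduces its leading term.

\begin{theorem}\label{thm:finite}
Let $K=2$ and $\Theta=\{\theta,\eta\}$, with $a(\theta)=1$, $a(\eta)=2$ and $\nu_2(\theta)=\nu_2(\eta)$. Put $p=p_1(\theta)$ and assume $d=\KL(\nu_1(\eta),\nu_1(\theta))\in(0,\infty)$. Suppose that TS updates its prior on $m\ge0$ free rewards of action $1$ before the first round. Then for every $T$,
\[
\reg_T(\theta)\ge\frac{1-p}{p}\cdot\frac{\Delta_2(\theta)}{d}\,\log\big(1+p\,d\,T e^{-dm}\big).
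\]
\end{theorem}

We next consider a given prior instead of the worst one. The last condition below is the smoothness assumption of~\cite{LL16}.

\begin{assumption}\label{ass}
The set $\Theta$ is finite, no two models agree on all actions, and each model has a unique optimal action. For some $s>1$, we have $\ell_i(\eta)\le s\,\ell_i(\theta)$ for all $i,\theta,\eta$.
\end{assumption}

Write $\theta\prec\eta$ if $\nu_{a(\theta)}(\eta)=\nu_{a(\theta)}(\theta)$ and $\mu^*(\eta)>\mu^*(\theta)$. Such an $\eta$ promises more than $\theta$ and cannot be refuted by playing $a(\theta)$. The optimal coefficient for the class $\Theta$ is~\cite{ATA89,GL97}
\[
c^*(\theta)=\min_{x\ge0}\Big\{\sum_i x_i\Delta_i(\theta)\;:\;\sum_ix_i\KL(\nu_i(\theta),\nu_i(\eta))\ge1\text{ for all }\eta\succ\theta\Big\}.
\]

For $K=2$, let $b$ be the inferior action of $\theta$, let $\Delta(\theta)$ be its gap, and put
\[
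d(\theta)=\min_{\eta\succ\theta}\KL(\nu_b(\theta),\nu_b(\eta)),\qquad\min\emptyset=\infty .
\]
Then $c^*(\theta)=\Delta(\theta)/d(\theta)$. Call the minimizers the \emph{rivals} of $\theta$. Let $w(\theta,\eta)=0$ if $\eta$ is not a rival, and $w(\theta,\eta)=1$ if it is the only one. If there are several, take a centered Gaussian vector indexed by the rivals, with the covariance of $\big(\log\frac{\ell_b(\eta)}{\ell_b(\theta)}(X)\big)_\eta$ for $X\sim\nu_b(\theta)$. Then $w(\theta,\eta)$ is the probability that coordinate $\eta$ is the largest.

\begin{theorem}\label{thm:exact}
Let $K=2$ and let Assumption~\ref{ass} hold. For every prior and every $\theta\in\Theta$,
\[
\lim_{T\to\infty}\frac{\reg_T(\theta)}{\log T}
=\Delta(\theta)\Bigg(\frac1{d(\theta)}+\sum_{\eta\prec\theta}\frac{p_1(\eta)}{p_1(\theta)}\cdot\frac{w(\eta,\theta)}{d(\eta)}\Bigg).
\]
In contrast, $n_b(T)/\log T\to1/d(\theta)$ almost surely under $\P^\theta$.
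\end{theorem}

In words, the exploration that TS must do under $\eta$ reappears as regret under the rivals of $\eta$, multiplied by the prior odds. The same argument gives a dichotomy for any number of actions.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, with $K$ arbitrary. If no two models satisfy $\theta\prec\eta$, then TS has bounded regret under every model. Otherwise, for every prior with support $\Theta$, some $\theta\in\Theta$ has $\limsup_T\reg_T(\theta)/\log T>c^*(\theta)$.
\end{corollary}

The last result shows that the effect is not caused by discreteness. It concerns two actions with rewards $\mathcal N(\mu_i,1)$. Start from independent $\mathcal N(0,1)$ priors on the means, and fix $\Delta>0$. Let $\Pi_\ge$ be this prior conditioned on $|\mu_1-\mu_2|\ge\Delta$. Let $\Pi_=$ be the same prior conditioned on $|\mu_1-\mu_2|=\Delta$: the difference is $\pm\Delta$ with equal probability, and the sum is an independent $\mathcal N(0,2)$ variable.

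\begin{theorem}\label{thm:gauss}
Suppose that the true means satisfy $\mu_1-\mu_2=\Delta$. As $T\to\infty$, the regret of TS satisfies
\begin{align*}
\reg_T&\sim\big(1+e^{2\Delta\mu_2}\big)\frac{\log T}{2\Delta}&&\text{with prior }\Pi_=,\\
\reg_T&\sim\Big(2\Delta\int_{2\Delta}^\infty x^{-3}e^{\mu_1x-x^2/2}\,dx\Big)\log^2T&&\text{with prior }\Pi_\ge .
\end{align*}
\end{theorem}

\begin{remark}
The optimal coefficient of $\log T$ is $1/(2\Delta)$ when the gap is known, and $2/\Delta$ when nothing is known~\cite{GKL16}. For means $(2,1)$ these are $0.5$ and $2$, while TS that is told the gap pays about $4.19$. Told only that the gap is at least $1$, it no longer has logarithmic regret. In both cases the information it was given is true.
\end{remark}

\subsection{Comparison to Previous Results}

Theorem~\ref{thm:finite} explains how the factor $1/p$ fits with the factor $1/\sqrt p$ of Liu and Li. In their poor-prior instance, action $1$ is Bernoulli with mean $\frac12\pm\Delta$, action $2$ has mean $\frac12$, and $\Delta^2=1/(8pT)\le1/8$. There $d=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le10\Delta^2$. Our bound with $m=0$ decreases in $d$, so it gives
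\[
\reg_T(\theta)\ge0.22\,(1-p)\sqrt{T/p}.
\]
This recovers their lower bound, whose constant is about $0.004$ for $p\le\frac12$. Their rate thus describes the horizon $T\approx1/(p\Delta^2)$ at which the logarithm starts to grow. Beyond it, the lower bound grows by order $1/(p\Delta)$ with every doubling of $T$. In particular, no problem-dependent version of their upper bound can have a coefficient of $\log T$ that is $o(1/p)$, whatever additive constant is allowed.

There is no conflict with~\cite{GMM14}. By Theorem~\ref{thm:exact}, with two actions the prior disappears from the leading term on almost every run. It survives in the mean, so their bound has no analogue in expectation with a prior-free $C$.

In~\cite{HT14}, the priors that behave differently have different tails on a noncompact parameter space, and the constant is not determined in the suboptimal cases. Here the coefficient changes under an arbitrarily small reweighting of two Bernoulli models.

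Finally, divide the formula of Theorem~\ref{thm:exact} by $\Delta(\theta)$ and average over the prior. The two terms then contribute equally. This is consistent with the factor two of~\cite{GM14,SV26}, and it identifies the models on which the second half falls.

\section{Preliminaries}

The first lemma expresses exchangeability in a form suited to a fixed true model.

\begin{lemma}[Reciprocity]\label{lem:rec}
For all $\theta,\eta\in\Theta$ and every nonnegative function $Y$ of $\mathcal H_t$,
\[
p_1(\theta)\,\E^\theta[Y p_t(\eta)]=p_1(\eta)\,\E^\eta[Yp_t(\theta)].
\]
In particular, $p_1(\theta)\E^\theta N_\eta(T)=p_1(\eta)\E^\eta N_\theta(T)$.
\end{lemma}

\begin{proof}
Let $L_t(\theta)$ be the likelihood of the rewards in $\mathcal H_t$, and let $Z_t=\sum_\zeta p_1(\zeta)L_t(\zeta)$. Under $\P^\theta$ the history has density $\pi_tL_t(\theta)$, where $\pi_t$ is the product of the action probabilities and does not depend on $\theta$. Both sides equal the integral of $Y\pi_t\,p_1(\theta)L_t(\theta)\,p_1(\eta)L_t(\eta)/Z_t$ over $\{Z_t>0\}$. \qed
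\end{proof}

For mutually absolutely continuous models, taking $Y=1/p_t(\theta)$ and summing over $\eta$ gives $\E^\theta[1/p_t(\theta)]=1/p_1(\theta)$. This is the conservation law behind the martingale of~\cite{LL16}.

The next lemma disposes of models that can be refuted by both of the relevant actions. Bounded regret in a situation of this kind was shown in~\cite{BL13}. The square-root potential is familiar from Bayesian consistency~\cite{Wal04}.

\begin{lemma}\label{lem:both}
Let $j\ne a(\theta)$ and $S\subseteq\{\eta:a(\eta)=j\}$. Suppose that for $i\in\{a(\theta),j\}$, every mixture $\bar\ell$ of $\{\ell_i(\eta):\eta\in S\}$ satisfies $\int\sqrt{\bar\ell\,\ell_i(\theta)}\le1-c$, where $c>0$. Then $\E^\theta N_S(T)\le1/(2c\sqrt{p_1(\theta)})$ for all $T$.
\end{lemma}

\begin{proof}
Let $M_t=\sqrt{p_t(S)/p_t(\theta)}$. Given $\mathcal H_t$ and $I_t=i$, the mean of $M_{t+1}$ is $M_t\int\sqrt{\bar\ell\,\ell_i(\theta)}$, where $\bar\ell$ is the posterior mixture over $S$. The integral is at most $1$ for every action. The actions $a(\theta)$ and $j$ have total probability at least $p_t(\theta)+p_t(S)\ge2\sqrt{p_t(\theta)p_t(S)}$. Hence $\E^\theta[M_{t+1}\mid\mathcal H_t]\le M_t-2c\,p_t(S)$. Take expectations and sum over $t$. \qed
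\end{proof}

\begin{lemma}\label{lem:walk}
Fix $B,d,\delta>0$. Uniformly over random walks $(U_n)$ started at $0$, with i.i.d.\ increments in $[-B,B]$ of mean at least $d$,
\[
\sum_{n\ge(1+\delta)(\log T)/d}\P(U_n<\log T)=O(1).
\]
Consequently $\sum_{n\ge0}\P(U_n<\log T)\le(1+o(1))(\log T)/d$, also uniformly.
\end{lemma}

\begin{proof}
In the first sum $\log T\le nd/(1+\delta)$. By Hoeffding's inequality its terms are at most $e^{-cn}$, with $c=c(B,d,\delta)>0$. \qed
\end{proof}

For almost sure statements we use L\'evy's extension of the Borel--Cantelli lemmas~\cite[Theorem~12.15]{Wil91}. It concerns the number of events in an adapted sequence that occur up to time $T$, and the sum of their conditional probabilities given the past. Almost surely, either both stay bounded, or both diverge and their ratio tends to one.

\begin{lemma}\label{lem:count}
Fix an action $i$ and $d>0$, and let $q_t=\P(I_t=i\mid\mathcal H_t)$. The following implications hold almost surely, with $c,C>0$ allowed to be random.
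\begin{description}
\item[(a)] If $(J_t)$ is nondecreasing, $J_t\ge c\,n_i(t)$ and $q_t\ge ce^{-J_t}$ for all $t$, then $\liminf J_T/\log T\ge1$.
\item[(b)] If $q_t\le Ce^{-dn_i(t)}+r_t$ for all $t$, with $r_t\ge0$ and $\sum_tr_t<\infty$, then $\limsup n_i(T)/\log T\le1/d$.
\end{description}
\end{lemma}

\begin{proof}
For (a), L\'evy's theorem gives
\[
c(T-1)e^{-J_T}\le\sum_{t<T}q_t=O(1+n_i(T))=O(1+J_T).
\]
Now take logarithms. For (b), fix a rational $\epsilon>0$. The events $\{I_t=i,\ dn_i(t)\ge(1+\epsilon)\log t\}$ have summable conditional probabilities, so only finitely many occur. \qed
\end{proof}

\begin{lemma}\label{lem:path}
Let $\Theta$ be finite and fix $\theta$. Assume that $k_i(\eta)=\KL(\nu_i(\theta),\nu_i(\eta))$ is finite for all $i$ and $\eta$, and put $J_t(\eta)=\sum_ik_i(\eta)n_i(t)$. Then, $\P^\theta$-almost surely:
\begin{description}
\item[(a)] if $k_{a(\theta)}(\eta)>0$, then $\sum_tp_t(\eta)<\infty$ and $\eta$ is sampled finitely often;
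\item[(b)] if $\eta\succ\theta$, then $\liminf J_T(\eta)/\log T\ge1$.
\end{description}
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$. By the strong law for each action, there is a finite random $C$ such that
\begin{equation}\label{eq:slln}
\Big|\log\frac{p_t(\theta)}{p_t(\eta)}-J_t(\eta)\Big|\le C+\epsilon J_t(\eta)\qquad\text{for all }t,\eta .
\end{equation}
Actions with $k_i(\eta)=0$ contribute nothing to either side. It follows that $\inf_tp_t(\theta)>0$, so $n_{a(\theta)}(t)$ grows linearly by L\'evy's theorem. In case (a), $p_t(\eta)$ therefore decays exponentially.

In case (b), $k_{a(\eta)}(\eta)>0$ because $\mu_{a(\eta)}(\eta)>\mu^*(\theta)$. Apply Lemma~\ref{lem:count}(a) to the action $a(\eta)$ and the sequence $(1+\epsilon)J_t(\eta)$, and let $\epsilon\downarrow0$. \qed
\end{proof}

\section{Upper Bounds}\label{sec:ub}

We divide the wrong models according to their opinion of the best action. Those that value it almost correctly, or higher, cause the classical term. Those that value it too low cause the prior term. The ones in between cost a constant.

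\begin{proof}[of Theorem~\ref{thm:ub}]
Fix $0<\delta<\min_iD_i$.

\medskip\noindent\textbf{Step One: test statistics.}
We use the following duality~\cite{HT10,GHMS22}. If $\nu'$ is a law on $[0,1]$ and $\mean(\nu')<u<1$, then
\[
\inf_{\mean(Q)>u}\KL(\nu',Q)=\max_{0\le\lambda\le1/(1-u)}\E_{\nu'}\log\big(1+\lambda(u-X)\big).
\]
By concavity, the maximum is approached with $\lambda<1/(1-u)$. For $i\ge2$ we can therefore choose $\lambda_i$ such that, for all small $\epsilon>0$, the function $g_i(x)=1+\lambda_i(\mu_1-\epsilon-x)$ is positive on $[0,1]$ and
\begin{equation}\label{eq:gi}
\E_{\nu_i}\log g_i\ge D_i-\delta,\qquad \E_Qg_i\le1\ \text{ if }\mean(Q)\ge\mu_1-\epsilon .
\end{equation}

For action $1$, consider the tilted laws $Q_\lambda(dx)\propto e^{-\lambda x}\nu_1(dx)$ with $\lambda\ge0$. Their means decrease continuously and strictly from $\mu_1$ to a limit below $\mu_2$, by nondegeneracy. Let $\lambda_1$ give mean $\mu_2$, and let $g_1(x)=e^{-\lambda_1x}/\E_{\nu_1}e^{-\lambda_1X}$. Every $Q$ satisfies $\KL(Q,\nu_1)\ge\E_Q\log g_1$, with equality at $Q_{\lambda_1}$. Letting $\lambda\downarrow\lambda_1$ then shows that
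\[
D_1=-\lambda_1\mu_2-\log\E_{\nu_1}e^{-\lambda_1X}\le\lambda_1\Delta_2,
\]
where the inequality is Jensen's. Fix $\epsilon<\min\{\Delta_2/2,\delta/\lambda_1\}$ small enough for \eqref{eq:gi}. If $i\ge2$ and $\mean(Q)\le\mu_i+\epsilon$, then
\begin{equation}\label{eq:g1}
\E_Q\log g_1\ge D_1+\lambda_1(\Delta_i-\Delta_2)-\delta\ge(D_1-\delta)\frac{\Delta_i}{\Delta_2}.
\end{equation}

Put $G_i(n)=\prod_{j\le n}g_i(X_{i,j})$. For each $i\ge2$, partition $\{\eta:a(\eta)=i\}$ into three sets. The set $S_i^+$ contains the models with $\mu_1(\eta)\ge\mu_1-\epsilon$, the set $S_i^-$ those with $\mu_1(\eta)\le\mu_i+\epsilon$, and $S_i^0$ the rest.

\medskip\noindent\textbf{Step Two: the set $S_i^+$.}
A model $\eta\in S_i^+$ has $\mu_i(\eta)\ge\mu_1-\epsilon$. By \eqref{eq:gi}, $G_i(n_i(t))$ is a supermartingale under $\P^\eta$, so $\P^\eta(G_i(n_i(t))\ge T)\le1/T$. Lemma~\ref{lem:rec} gives
\[
\sum_{t\le T}\E^\theta\big[p_t(S_i^+)\ind{G_i(n_i(t))\ge T}\big]\le\frac{p_1(S_i^+)}p\le\frac1p .
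\]
Every sample from $S_i^+$ increases $n_i$. Hence, by \eqref{eq:gi} and Lemma~\ref{lem:walk},
\[
\E^\theta N_{S_i^+}(T)\le\frac1p+\sum_{n\ge0}\P^\theta(G_i(n)<T)\le\frac1p+\frac{(1+o(1))\log T}{D_i-\delta}.
\]

\noindent\textbf{Step Three: the set $S_i^-$.}
We exchange the roles of the true and the sampled model. Under $\P^\theta$, the process $G_1(n_1(t))$ is a martingale of mean one. The expected number of rounds $t\le T$ with $G_1(n_1(t))\ge T$ is therefore at most $1$. Apply Lemma~\ref{lem:rec} to the other rounds. Since every sample of $\theta$ increases $n_1$,
\begin{align*}
\E^\theta N_{S_i^-}(T)
&\le1+\sum_{\eta\in S_i^-}\frac{p_1(\eta)}p\,\E^\eta\sum_{t\le T}\ind{\tilde\theta_t=\theta,\ G_1(n_1(t))<T}\\
&\le1+\sum_{\eta\in S_i^-}\frac{p_1(\eta)}p\sum_{n\ge0}\P^\eta(G_1(n)<T)\\
&\le1+\frac{p_1(S_i^-)}p\cdot\frac{\Delta_2}{\Delta_i}\cdot\frac{(1+o(1))\log T}{D_1-\delta}.
\end{align*}
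The last line uses \eqref{eq:g1} and the uniformity in Lemma~\ref{lem:walk}.

\medskip\noindent\textbf{Step Four: the set $S_i^0$.}
These models have $\mu_1(\eta)<\mu_1-\epsilon$ and $\mu_i(\eta)\ge\mu_1(\eta)>\mu_i+\epsilon$. On both actions, every mixture of them is thus at total variation distance at least $\epsilon$ from the true law. Its Hellinger affinity with that law is at most $\sqrt{1-\epsilon^2}\le1-\epsilon^2/2$. Lemma~\ref{lem:both} gives $\E^\theta N_{S_i^0}(T)\le\epsilon^{-2}p^{-1/2}$.

Multiply the three bounds by $\Delta_i$, sum over $i$, and use $\sum_ip_1(S_i^-)\le1-p$. The error terms involve $\Theta$ and the prior only through $\nu$ and $p$. Since $\delta$ was arbitrary, the theorem follows. \qed
\end{proof}

For a given prior, we also need to know how exploration is shared among the models.

\begin{proposition}\label{pro:ub}
Let $K=2$, let Assumption~\ref{ass} hold, and let $\theta\prec\eta$. Then $\limsup_T\E^\theta N_\eta(T)/\log T\le w(\theta,\eta)/d(\theta)$.
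\end{proposition}

\begin{proof}
Say $a(\theta)=1$, and let $F=\{\zeta:\zeta\succ\theta\}$. Define
\[
\Lambda_n(\zeta)=\prod_{j\le n}\frac{\ell_2(\zeta)}{\ell_2(\theta)}(X_{2,j}),\qquad
\sigma_n=\frac{p_1(\eta)\Lambda_n(\eta)}{\sum_{\zeta\in F}p_1(\zeta)\Lambda_n(\zeta)}.
\]
The models in $F$ agree on action $1$, so $p_t(\eta)=\sigma_{n_2(t)}p_t(F)$. Therefore
\begin{equation}\label{eq:share}
\E^\theta N_\eta(T)=\E^\theta\sum_{t\le T}\sigma_{n_2(t)}\ind{\tilde\theta_t\in F}.
\end{equation}
The same identity holds when both sides are restricted to any range of $n_2(t)$. We claim that
\begin{equation}\label{eq:clt}
\E^\theta\sigma_n\longrightarrow w(\theta,\eta).
\end{equation}
By the law of large numbers, the share of the non-rivals tends to zero. Over the rivals, $(\log\Lambda_n(\zeta)+nd(\theta))/\sqrt n$ converges in law to the Gaussian vector that defines $w$. Two rivals have different, mutually absolutely continuous laws on action $2$, so their log-likelihood ratio is not constant. The Gaussian vector thus has no ties almost surely, and the share of the leading rival tends to one in probability. This proves \eqref{eq:clt}, and also that $\sum_\eta w(\theta,\eta)=1$.

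Fix $\delta>0$ and let $M=(1+\delta)(\log T)/d(\theta)$. Rounds with $n_2(t)<M$ contribute at most $\sum_{n<M}\E^\theta\sigma_n=(w(\theta,\eta)+o(1))M$. Rounds with $\Lambda_{n_2(t)}(\eta)\le1/T$ have $p_t(\eta)\le1/(Tp_1(\theta))$, so they contribute $O(1)$. The remaining rounds contribute at most
\[
\sum_{n\ge M}\P^\theta(-\log\Lambda_n(\eta)<\log T),
\]
which is $O(1)$ by Lemma~\ref{lem:walk}. Let $\delta\downarrow0$. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lb}

Under the true model, a model that undervalues the best action is sampled only finitely often. Its cost cannot be seen on a typical run. We compute it instead under that false model, where sampling the true one is ordinary exploration.

\begin{proof}[of Theorem~\ref{thm:lb}]
Fix $\delta\in(0,1)$, and choose laws $Q_1,\dots,Q_K$ that come within $\delta$ of the infima defining $D_1,\dots,D_K$. For Bernoulli $\nu$ they can be Bernoulli. Let $\eta_i$ be the model obtained from $\theta$ by replacing $\nu_i$ with $Q_i$. Give mass $p$ to $\theta$ and mass $(1-\delta)(1-p)$ to $\eta_1$, and divide the rest equally among $\eta_2,\dots,\eta_K$.

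We have $a(\eta_i)=i$ and $\theta\prec\eta_i$ for $i\ge2$. The action $a(\eta_1)$ has true gap $\Delta_2$, and $\eta_1\prec\theta$. The finiteness condition of Lemma~\ref{lem:path} holds both when $\theta$ is true and when $\eta_1$ is true.

Under $\P^\theta$, the model $\eta_1$ is sampled finitely often. For $i\ge2$, all but finitely many pulls of action $i$ therefore come from $\eta_i$. Lemma~\ref{lem:path}(b) and Fatou's lemma give
\[
\liminf_{T\to\infty}\frac{\E^\theta N_{\eta_i}(T)}{\log T}\ge\frac1{\KL(\nu_i,Q_i)}\ge\frac1{D_i+\delta}.
\]
Action $1$ is played exactly when $\theta$ is sampled. The same two lemmas under $\P^{\eta_1}$ give $\liminf\E^{\eta_1}N_\theta(T)/\log T\ge1/(D_1+\delta)$. By reciprocity,
\[
\liminf_{T\to\infty}\frac{\E^\theta N_{\eta_1}(T)}{\log T}\ge\frac{(1-\delta)(1-p)}{p\,(D_1+\delta)}.
\]
Multiply by the gaps, add, and take $\delta$ small. \qed
\end{proof}

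\begin{proof}[of Theorem~\ref{thm:finite}]
Include the free rewards in the history; the proof of Lemma~\ref{lem:rec} is unchanged. Let $\Lambda_t=L_t(\theta)/L_t(\eta)$ and $u_t=m+\E^\eta n_1(t)$. In round $t$, action $1$ has probability $q_t=p\Lambda_t/(p\Lambda_t+1-p)$.

Wald's identity gives $\E^\eta\log\Lambda_t=-du_t$. Since $\E^\eta\Lambda_t\le1$, Jensen's inequality gives $\E^\eta\log(p\Lambda_t+1-p)\le0$. By Jensen's inequality again,
\[
u_{t+1}-u_t=\E^\eta q_t\ge\exp(\E^\eta\log q_t)\ge pe^{-du_t}.
\]
Hence $e^{du_{t+1}}\ge e^{du_t}\big(1+d(u_{t+1}-u_t)\big)\ge e^{du_t}+pd$, and so $e^{du_{T+1}}\ge e^{dm}+pdT$. Finally, reciprocity gives $\E^\theta N_\eta(T)=\frac{1-p}p(u_{T+1}-m)$. \qed
\end{proof}

\begin{proposition}\label{pro:lb}
Under the conditions of Proposition~\ref{pro:ub}, $\E^\theta N_\eta(T)/\log T$ converges to $w(\theta,\eta)/d(\theta)$.
\end{proposition}

\begin{proof}
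Keep the notation of that proof, but let $M=\lfloor(\log T)/d(\theta)\rfloor$. Let $Y_T$ count the indices $n<M$ for which pull number $n+1$ of action $2$ either does not occur by round $T$, or comes from a sample outside $F$. By Lemma~\ref{lem:path}(a), and by Lemma~\ref{lem:path}(b) applied to a rival, $Y_T/M\to0$ almost surely. As $Y_T\le M$, we also have $\E^\theta Y_T=o(M)$. Now \eqref{eq:share} and \eqref{eq:clt} give
\[
\E^\theta N_\eta(T)\ge\sum_{n<M}\E^\theta\sigma_n-\E^\theta Y_T=(w(\theta,\eta)-o(1))M,
\]
which matches Proposition~\ref{pro:ub}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
For the moment let $K$ be arbitrary, and consider $\eta$ with $a(\eta)\ne a(\theta)$. Optimal actions are unique. So if the two models agree on $a(\theta)$ then $\theta\prec\eta$, and if they agree on $a(\eta)$ then $\eta\prec\theta$. These cases exclude each other. If the models agree on neither action, Lemma~\ref{lem:both} applies with $S=\{\eta\}$. Reciprocity now yields
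\begin{equation}\label{eq:split}
\begin{split}
\reg_T(\theta)={}&\sum_{\eta\succ\theta}\Delta_{a(\eta)}(\theta)\,\E^\theta N_\eta(T)\\
&+\sum_{\eta\prec\theta}\Delta_{a(\eta)}(\theta)\,\frac{p_1(\eta)}{p_1(\theta)}\,\E^\eta N_\theta(T)+O(1).
\end{split}
\end{equation}
For $K=2$, apply Proposition~\ref{pro:lb} to every term to obtain the formula.

It remains to prove the almost sure limit. If $d(\theta)=\infty$, it follows from Lemma~\ref{lem:path}(a). Otherwise Lemma~\ref{lem:path}(b) gives the lower bound. By \eqref{eq:slln} and Lemma~\ref{lem:path}(a), the probability of playing $b$ is at most $Ce^{-(1-\epsilon)d(\theta)n_b(t)}$ plus a summable term, for every $\epsilon\in(0,1)$. Lemma~\ref{lem:count}(b) gives the upper bound. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
The first claim is immediate from \eqref{eq:split}. For the second, fix any $\theta$. By Lemma~\ref{lem:path}, almost surely all but finitely many suboptimal pulls come from models $\eta\succ\theta$. Moreover, for each $\epsilon>0$ the vector $\big((1+\epsilon)n_i(T)/\log T\big)_i$ is eventually feasible in the definition of $c^*(\theta)$. By Fatou's lemma, the first sum in \eqref{eq:split} is at least $(c^*(\theta)-o(1))\log T$.

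Now choose $\eta$ such that $\eta\prec\zeta$ for some $\zeta$. Then $c^*(\eta)>0$. By the bound just proved, some $\theta\succ\eta$ has $\limsup\E^\eta N_\theta(T)/\log T>0$. For this $\theta$, the second sum in \eqref{eq:split} supplies a strictly positive excess. \qed
\end{proof}

\section{Conclusions}

The bounds of Liu and Li have a logarithmic counterpart for any number of actions and models, and its best possible coefficient is $\Gamma(\nu,p)$. A poor prior costs a factor of order $1/p$. For a good prior, the worst-case coefficient tends to the classical one rather than to zero. The extra regret under one model is the exploration that TS owes under another, weighted by their prior odds.

Two questions remain. For $K\ge3$ and a given prior, \eqref{eq:split} reduces the regret to the exploration counts $\E^\theta N_\eta(T)$ with $\theta\prec\eta$. We have not evaluated these, because several suboptimal actions may then refute the same model. For continuous priors, Theorem~\ref{thm:gauss} treats two examples, and its $\log^2T$ rate concerns problems on the boundary of the constraint. It would be useful to know which constraints can be imposed on a prior without creating a prior-dependent leading term.

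\appendix

\section{Proof of Theorem~\ref{thm:gauss}}

We treat the two priors together. Let $\gamma$ be the unit mass at $\Delta$ for $\Pi_=$, and Lebesgue measure on $[\Delta,\infty)$ for $\Pi_\ge$. Write $\theta=(\mu_1,\mu_2)$ for the true means. Fix $0<\epsilon<\min\{\Delta/2,1/3\}$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $\theta$ and $\epsilon$.

Put $\hat\mu_i(n)=(X_{i,1}+\dots+X_{i,n})/(n+1)$. After $k$ pulls of action $1$ and $n$ pulls of action $2$, the unconditioned prior gives the difference of the means the posterior $\mathcal N(m,1/h)$, where
\[
m=\hat\mu_1(k)-\hat\mu_2(n),\qquad\frac1h=\frac1{k+1}+\frac1{n+1}.
\]
Conditioning on the difference commutes with Bayes' rule. The odds with which TS plays action $2$ rather than action $1$ are therefore
\[
\Omega(m,h)=\frac{\int e^{-h(u+m)^2/2}\,\gamma(du)}{\int e^{-h(u-m)^2/2}\,\gamma(du)}.
\]
Let $m_t,h_t,\Omega_t$ denote the values in round $t$. Note that $h_t\ge1/2$.

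\begin{lemma}\label{lem:odds}
The odds have the following properties.
\begin{description}
\item[(a)] If $m\ge0$, then $\Omega(m,h)\le e^{-2\Delta hm}$.
\item[(b)] If $h\to\infty$ and $m\to g\in\mathrm{supp}\,\gamma$, then $h^{-1}\log\Omega(m,h)\to-(g+\Delta)^2/2$.
\item[(c)] If $h\ge1/2$, then $|\partial_m\log\Omega|\le Ch(1+|m|)$ and $|\partial_h\log\Omega|\le C(1+m^2)$.
\end{description}
\end{lemma}

\begin{proof}
Part (a) compares the integrands, using $u\ge\Delta$. In (b), the numerator has exponential rate $-(g+\Delta)^2/2$ and the denominator has rate $0$.

For (c), differentiate under the integrals. Up to sign, the logarithmic derivatives of each integral are $h\,\E(u\pm m)$ and $\frac12\E(u\pm m)^2$. Here $u$ either equals $\Delta$, or has law $\mathcal N(\mp m,1/h)$ conditioned on $u\ge\Delta$. In both cases $u$ is positive and stochastically dominated by $\Delta+|m|+|Z|/\sqrt h$, with $Z$ standard normal. \qed
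\end{proof}

Let $O_k=\Omega(\hat\mu_1(k)-\mu_2,k+1)$. These are the odds after $k$ pulls of action $1$ if $\mu_2$ is known. Call an integer $n\ge1$ \emph{regular} if
\begin{enumerate}
\item[(i)] $|\hat\mu_2(n)-\mu_2|\le n^{-1/3}$,
\item[(ii)] $|\hat\mu_1(k)|\le n^{1/8}$ for all $k$, and
\item[(iii)] $\hat\mu_1(k)\ge\mu_1-\epsilon$ for all $k\ge n^{1/8}$.
\end{enumerate}
Gaussian tail bounds, with a union bound over $k$, give $\sum_n\P^\theta(n\text{ is not regular})<\infty$. Each value of $n_2$ accounts for at most one pull of action $2$. At a cost of $O(1)$, we may therefore ignore pulls of action $2$ at which $n_2(t)$ is irregular or below a fixed constant.

Regularity depends on the whole table $(X_{i,n})$. This causes no difficulty: the randomization of TS is independent of the table, so conditioning on the table leaves the action odds equal to $\Omega_t$.

Call round $t$ \emph{starved} if $n_1(t)<n_2(t)^{1/8}$. Consider a starved round with counts $(k,n)$, where $n$ satisfies (i) and (ii). The first arguments of $\Omega_t$ and $O_k$ are $O(n^{1/8})$ and differ by at most $n^{-1/3}$. The second arguments are at most $2n^{1/8}$ and differ by at most $(k+1)^2/(n+1)\le4n^{-3/4}$. Lemma~\ref{lem:odds}(c) gives
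\begin{equation}\label{eq:close}
|\log\Omega_t-\log O_k|\le Cn^{-1/12}.
\end{equation}

Let $V_T$ count the pulls of action $2$ in starved rounds up to $T$, and let $W_T$ count its other pulls. Then $\reg_T=\Delta\,\E^\theta[V_T+W_T]$.

\medskip\noindent\textbf{Step One: typical runs.}
We claim that under any pair of true means with gap $g\in\mathrm{supp}\,\gamma$, the inferior action is almost surely pulled $(2+o(1))(\log T)/(g+\Delta)^2$ times.

By symmetry, let action $2$ be inferior. If either action were pulled finitely often, then $m_t$ and $h_t$ would be bounded. Both actions would have probabilities bounded away from zero, contradicting L\'evy's theorem. Thus $m_t\to g$ and $h_t\to\infty$. By Lemma~\ref{lem:odds}(b), $\Omega_t\to0$, so $n_2(t)=o(t)$ and $h_t\sim n_2(t)$. The probability of action $2$ is then
\[
\exp\big(-((g+\Delta)^2/2+o(1))\,n_2(t)\big).
\]
The claim follows from the two parts of Lemma~\ref{lem:count}, whose proof applies to any strategy.

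\medskip\noindent\textbf{Step Two: rounds that are not starved.}
We show that
\begin{equation}\label{eq:W}
\E^\theta W_T\sim\frac{\log T}{2\Delta^2}.
\end{equation}
By Step One, $\P^\theta$-almost surely only finitely many rounds are starved. The lower bound follows from Step One and Fatou's lemma.

For the upper bound, consider a round with counts $(k,n)$, where $n$ is large and regular and $k\ge n^{1/8}$. Then $m_t\ge\Delta-2\epsilon$, so action $2$ has probability at most $e^{-2\Delta(\Delta-2\epsilon)h_t}$ by Lemma~\ref{lem:odds}(a). If $k+1\le(n+1)/\epsilon$, then $h_t\ge n^{1/8}/2\ge ct^{1/8}$, and these probabilities are summable in $t$. Otherwise $h_t\ge n/(1+\epsilon)$, and the probability is at most $1/T$ once
\[
n\ge\frac{(1+\epsilon)\log T}{2\Delta(\Delta-2\epsilon)}.
\]
So $\E^\theta W_T$ exceeds this threshold by at most $O(1)$. As $\epsilon$ was arbitrary, \eqref{eq:W} follows.

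\medskip\noindent\textbf{Step Three: change of measure.}
Let $\tilde\gamma$ be $\gamma$ shifted to the right by $\Delta$. For $x\in\mathrm{supp}\,\tilde\gamma$, define
\[
\eta_x=(\mu_1-x,\mu_2),\qquad\rho(x)=e^{\mu_1x-x^2/2},\qquad H_x=\frac{2\log T}{x^2}.
\]
With $y_k=\mu_1-\hat\mu_1(k)$, expanding the squares gives $O_k=A_k/B_k$, where
\[
A_k=\int e^{(k+1)(xy_k-x^2/2)}\,\tilde\gamma(dx),
\]
and
\[
B_k=1\ \text{ for }\Pi_=,\qquad B_k=\int_0^\infty e^{-(k+1)(vy_k+v^2/2)}\,dv\ \text{ for }\Pi_\ge .
\]
The integrand of $A_k$ is $\rho(x)$ times the likelihood ratio of $\eta_x$ to $\theta$ on the first $k$ rewards of action $1$. The two models agree on action $2$. Hence, for $Y\ge0$,
\begin{equation}\label{eq:com}
\E^\theta[A_kY]=\int\rho(x)\,\E^{\eta_x}[Y]\,\tilde\gamma(dx).
\end{equation}
This holds when $Y$ is a function of those $k$ rewards. It also holds when $Y$ is a function of $(\mathcal H_t,I_t)$ and $k=n_1(t)$. It takes the place of Lemma~\ref{lem:rec}.

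For $\Pi_\ge$ we have $1/B_k=\sqrt{k+1}\;r(\sqrt{k+1}\,y_k)$, where $r$ is the hazard rate of the standard normal law. We use the standard facts that $r(z)\le\max\{z,0\}+1$, and that $r(z)\sim z$ as $z\to\infty$.

Put $f_T(x)=H_x$ for $\Pi_=$, and $f_T(x)=xH_x^2/2$ for $\Pi_\ge$. The last two steps prove that
\begin{equation}\label{eq:V}
\E^\theta V_T\sim\int\rho(x)f_T(x)\,\tilde\gamma(dx).
\end{equation}

\noindent\textbf{Step Four: the lower bound in \eqref{eq:V}.}
As in~\cite{AG13}, we count pulls of action $2$ through pulls of action $1$, weighted by the odds. Together with \eqref{eq:com}, this gives
\begin{align*}
\E^\theta V_T&=\E^\theta\sum_{t\le T}\Omega_t\ind{I_t=1,\ t\text{ starved}}\\
&=\int\rho(x)\,\E^{\eta_x}\Bigg[\sum_{t\le T}\frac{\Omega_t}{O_{n_1(t)}}\cdot\frac{\ind{I_t=1,\ t\text{ starved}}}{B_{n_1(t)}}\Bigg]\tilde\gamma(dx).
\end{align*}
Under $\eta_x$, action $1$ is inferior with gap $x-\Delta\in\mathrm{supp}\,\gamma$. By Step One, almost surely $n_1(T)\sim H_x$ and every late round is starved. Conditions (i) and (ii) hold almost surely for all large $n$, so $\Omega_t/O_{n_1(t)}\to1$ by \eqref{eq:close}. Also $y_k\to x$, so $1/B_k\sim kx$ for $\Pi_\ge$. For both priors, the sum in brackets is therefore almost surely asymptotic to $f_T(x)$. Fatou's lemma gives the lower bound.

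\medskip\noindent\textbf{Step Five: the upper bound in \eqref{eq:V}.}
Condition on the reward table, and consider the starved rounds with $n_1(t)=k$ and with $n_2(t)$ large and regular. In these rounds $\Omega_t\le(1+\epsilon)O_k$ by \eqref{eq:close}, and action $1$ is pulled at most once. The expected number of pulls of action $2$ in them is thus at most $(1+\epsilon)O_k$. It is also at most $T$. By \eqref{eq:com},
\begin{equation}\label{eq:Vub}
\E^\theta V_T\le O(1)+(1+\epsilon)\int\rho(x)\sum_{k\ge0}\E^{\eta_x}\min\Big\{\frac1{B_k},\frac T{A_k}\Big\}\,\tilde\gamma(dx).
\end{equation}
We bound the inner sum uniformly in $x\in\mathrm{supp}\,\tilde\gamma\subseteq[2\Delta,\infty)$. Write $j=k+1$ and $H'=H_x/(1-3\epsilon)$. Under $\eta_x$, the variable $y_k$ is normal with mean $x+(\mu_1-x)/j$ and variance at most $1/j$.

First take the terms with $j\le H'$. For $\Pi_=$ they sum to at most $H'$. For $\Pi_\ge$ we have $\E^{\eta_x}[1/B_k]\le jx+|\mu_1|+2\sqrt j$, so they sum to at most $xH'^2/2+O(x\log^{3/2}T)$.

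Now take $j>H'$. On the event $\{y_k\ge(1-\epsilon)x\}$, every $u\in[x,(1+\epsilon)x]$ satisfies $uy_k-u^2/2\ge(1-3\epsilon)x^2/2$. This interval has $\tilde\gamma$-measure at least $c$, so
\[
T/A_k\le c^{-1}e^{-(j-H')(1-3\epsilon)x^2/2}.
\]
These terms sum to $O(1)$. The complementary event has probability at most $Ce^{-cj}$, because $|\mu_1-x|/x$ is bounded and $x\ge2\Delta$. On that event $1/B_k\le Cjx$, so its terms sum to $O(x)$.

Since $\int x\rho(x)\tilde\gamma(dx)<\infty$, the errors contribute $O(1)$ to \eqref{eq:Vub} for $\Pi_=$, and $O(\log^{3/2}T)$ for $\Pi_\ge$. As $\epsilon$ was arbitrary, \eqref{eq:V} follows.

For $\Pi_=$, the right side of \eqref{eq:V} equals $\rho(2\Delta)(\log T)/(2\Delta^2)$, and $\rho(2\Delta)=e^{2\Delta\mu_2}$. For $\Pi_\ge$, it equals $2\log^2T\int_{2\Delta}^\infty x^{-3}\rho(x)\,dx$. Adding \eqref{eq:W} and multiplying by $\Delta$ completes the proof. \qed

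\end{document}
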